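# Variable selection in joint location, scale and skewness models with an unknown fraction of outliers

Claude

*Autonomous unpublished manuscript*

The skew-t-normal (StN) distribution is used in joint location, scale and skewness models to cope with outliers, but the selection theory for these models assumes that there are none. We ask how small an effect can be detected by a procedure that controls false selections whenever up to a fraction $\omega$ of the responses is arbitrary, the actual fraction $\varepsilon$ being unknown. We assume known degrees of freedom $\nu>2$, bounded covariates and coefficients and, for the positive results, a regular continuous design. For fixed $\omega$, small location and scale effects cannot be detected at any sample size, even from clean data. The same holds for small skewness effects if the skewness stays away from zero. If instead the skewness has a slope bounded away from zero and changes sign near the centre of the design, the detection threshold for skewness effects has exact order $n^{-1/(\nu+1)}+\varepsilon^{1/\nu}$. This rate is attained with $p\gg n$ covariates and $s$ nonzero coefficients, provided $s\log p=O(n^{(\nu-1)/(\nu+1)})$. For fixed $p$, we determine these thresholds up to constants for every $\omega$ between $n^{-1/2}$ and a small constant.

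AMS 2000 subject classifications: Primary 62F35; Secondary 62C20.

Keywords and phrases: Contamination, Detection threshold, Joint location, scale and skewness models, Skew-t-normal distribution, Variable selection.

## 1. INTRODUCTION

Covariates can affect the asymmetry of a response as well as its centre and spread. Wu et al. (2017) modelled all three with the StN distribution of Gómez et al. (2007), and proved an oracle property for a penalized likelihood estimator. Li et al. (2017) treated the skew-normal version, Wang et al. (2020) studied sparse skewness in multivariate distributions, and O'Neill and Burke (2022) proposed automatic selection in a robust location and scale model.

Wu et al. chose the StN distribution because their data contain outliers. Their theorems, however, require every response to follow the model. The gap is serious for skewness, since outliers that fall on one side at some covariate values look like a covariate effect on skewness. This leads to the question studied here: when can one be sure that a selected variable was not produced by outliers, without knowing how many there are?

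Under the contamination model of Huber (1964), point estimators can adapt to the unknown fraction of outliers (Chen et al., 2018). Error guarantees are harder to obtain. The closest earlier work is that of Luo and Gao (2024). They showed that a confidence interval for a Gaussian mean that is valid over a fixed range of contamination levels has length of order at least $(\log n)^{-1/2}$ on clean data. They also showed that the answer for other location families depends on the shape of the density. Xie et al. (2025) obtained root-$n$ intervals in linear regression when the contamination of the noise does not depend on the covariates. We allow such dependence, because it is what imitates a covariate effect.

We find that skewness is the only one of the three submodels in which arbitrarily small effects can be told from outliers. If a fraction $\omega$ of outliers must be tolerated, location and scale effects below a constant multiple of $\omega$ are undetectable for every $n$. Skewness effects are detectable at a polynomial rate when the skewness changes sign near the centre of a regular design. We give matching upper and lower bounds, and procedures that do not know the actual fraction of outliers. For fixed $\omega$, the guarantee against false selection of skewness variables holds in any dimension and can be attached to any preliminary estimator.

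The reason is particular to the StN density, which has one polynomial tail and one Gaussian-type tail. Where the skewness changes sign, the two tails trade places. A wrong boundary therefore predicts no observations in a region where the true model supplies many. Outliers can add observations to that region, but they cannot empty it.

Several of our tools come from elsewhere. The one-sided use of tail counts and the domination argument follow Luo and Gao (2024), and the overlap argument follows Chen et al. (2018). Recovering a parameter from extreme observations resembles identification at infinity (Chamberlain, 1986). We check a pilot estimator on a second sample, as in Robins and van der Vaart (2006), and choose a scale in the manner of Lepski (1990). To our knowledge, the thresholds and the role of sign changes are new.

Section 2 sets up the problem and states the theorems. Section 3 describes the algorithms, Section 4 gives examples, and Section 5 concludes. The proofs are in two appendices.

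## 2. VARIABLE SELECTION IN THE PRESENCE OF OUTLIERS

### 2.1 The joint model with contamination

Fix a known $\nu>2$. For $\xi=(\mu,\tau,\lambda)$ with $\tau=\log\sigma^2$, the StN density is

$$f_\xi(y)=\frac2\sigma\,t_\nu(z)\,\Phi(\lambda z),\qquad z=\frac{y-\mu}{\sigma},$$

where $t_\nu$ is the Student density and $\Phi$ is the standard normal distribution function, with density $\varphi$. Let $X\in[-1,1]^p$ have law $G$ and put $w=(1,X^\top)^\top$. The joint model is

$$\xi_\theta(X)=(w^\top\beta,\;w^\top\gamma,\;w^\top\alpha),\qquad\theta=(\beta,\gamma,\alpha).\tag{1}$$

Separate covariate lists for the three submodels can be pooled into $X$. The parameter space $\Theta$ consists of all $\theta$ whose three blocks have $\ell_1$ norm at most $R$, where $R\ge2$. We write $|\cdot|$ for the Euclidean norm and $v=(v_0,v_{-0})$ for the split of a vector into intercept and slopes.

Let $\mathcal C(\theta,\varepsilon)$ be the set of laws under which $X\sim G$ and

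$$Y\mid X\sim(1-\varepsilon)f_{\xi_\theta(X)}+\varepsilon\,Q(\cdot\mid X),\tag{2}$$

with $Q$ arbitrary. These sets increase with $\varepsilon$, and $\mathcal C(\theta,0)$ contains only the clean law $P_\theta$. We observe $n$ independent pairs $(X_i,Y_i)$, with $n=2m$ for convenience.

### 2.2 Honest selectors and a pilot estimator

A selector returns a subset of $\{1,\ldots,p\}$ for each submodel. Fix a level $a\in(0,1/4)$. A selector is **$\omega$-honest** if, for every $\theta\in\Theta$ and every law in $\mathcal C(\theta,\omega)$, the probability that it selects any variable whose coefficient in $\theta$ is zero is at most $a$.

The tolerance $\omega$ is chosen by the user. We study the power of honest selectors when the actual fraction is an unknown $\varepsilon\le\omega$.

Our selectors start from a pilot estimator. Lemma 1 provides points $y_1,\ldots,y_N$ at which the StN distribution function determines $\xi$ stably. Let $\iota(y)=(1\{y\le y_l\})_{l\le N}$ and $H(\xi)=\int\iota f_\xi$. The pilot $\hat\theta$ minimizes

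$$\frac1m\sum_{i=1}^m\big|\iota(Y_i)-H(\xi_{\vartheta}(X_i))\big|^2+K_0\|\vartheta\|_0\frac{\log(ep)}{n}\tag{3}$$

over $\vartheta\in\Theta$. Here $\|\vartheta\|_0$ counts nonzero coordinates, and the penalty is of the type studied by Birgé and Massart (2001).

### 2.3 Theoretical properties

The positive results use one condition on the design, similar to that of Diakonikolas et al. (2020).

(C) We have $p\ge2$, and there is $\varrho\in(0,1]$ with the following property. For every orthonormal pair $v_1,v_2\in\mathbb R^p$, the vector $(v_1^\top X,v_2^\top X)$ has a density that is at least $1/R$ on the disc $|x|\le\varrho$ and at most $R\exp(-|x|^2/R)$ everywhere.

Call $\alpha\ne0$ **central** if $|\alpha_0|\le\varrho|\alpha_{-0}|/4$, and **nearly central** if $|\alpha_0|\le\varrho|\alpha_{-0}|/2$. In both cases the hyperplane on which the skewness changes sign passes near the origin. Every nonzero skewness model without an intercept is central.

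**Theorem 1** (Lower bounds). *Let $n$, $p$ and $G$ be arbitrary and let $0<\omega<1$. Let each block of $\theta^\circ$ have $\ell_1$ norm at most $R/2$, and put $\lambda^\circ=w^\top\alpha^\circ$. Form $\theta$ by replacing one zero slope coefficient of $\theta^\circ$ by $\delta$. There are $c,C>0$, depending only on $\nu$ and $R$, such that the following holds for every $\omega$-honest selector, even one that knows $G$.*

*(i) If the coefficient is in the location or scale model and $|\delta|\le c\omega$, then under $P_\theta$ it is selected with probability at most $a$.*

*(ii) Let the coefficient be in the skewness model, and let $|\delta|\le c\omega u$ with $0<u\le1$. Under $P_\theta$ it is selected with probability at most*

$$a+C\big\{n\omega^2u^\nu\,G(|\lambda^\circ|<u)\big\}^{1/2}.$$

*If $\omega u^\nu\le\varepsilon\le\omega$, then under some law in $\mathcal C(\theta,\varepsilon)$ it is selected with probability at most $a$.*

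The proof of (i) shows that $P_\theta$ is itself an $\omega$-contaminated version of a model in which the variable is inactive. Hence any selector that is consistent at every clean law makes a false selection, with probability tending to one, under some contaminated law. The usual oracle property is thus incompatible with honesty for any fixed $\omega>0$.

For the upper bounds, put $r=|\alpha|$ and

$$\Delta=\frac\varepsilon\omega+\frac1{n\omega^2},\qquad\delta_1=\omega\big(\Delta^{1/\nu}+r\big),\qquad\delta_2=\omega\Big\{\Delta^{1/\nu}+\Big(\frac r{n\omega^2}\Big)^{1/(\nu+1)}\Big\}.\tag{4}$$

**Theorem 2** (Fixed dimension). *Assume (C). There are $\omega_0,C>0$, depending only on $(\nu,R,\varrho,a,p)$, such that Algorithm 1 is $\omega$-honest whenever $n^{-1/2}\le\omega\le\omega_0$. Under any law in $\mathcal C(\theta,\varepsilon)$ with $\theta\in\Theta$ and $\varepsilon\le\omega$, it selects with probability at least $1-a$:*

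*(i) every location or scale variable whose coefficient is at least $C\omega$ in absolute value;*

*(ii) every skewness variable with $|\alpha_j|\ge C\delta_1$;*

*(iii) if $\alpha$ is central, every skewness variable with $|\alpha_j|\ge C\delta_2$.*

**Theorem 3** (Arbitrary dimension). *Assume (C) and fix $\omega\in(0,1)$.*

*(i) (Honesty) Run Algorithm 2 with any pilot computed from the first half of the sample. The probability that it selects a $j$ with $\alpha_j=0$ is at most $a$. This holds for every $\alpha\in\mathbb R^{p+1}$, for arbitrary location and scale functions with $|\mu(x)|,|\tau(x)|\le R$, and under contamination of level $\omega$ that may also corrupt the covariates.*

*(ii) (Power) Use the pilot (3). Let $\theta\in\Theta$ have at most $s$ nonzero coordinates, and let $\alpha$ be central with $|\alpha_{-0}|\ge1/R$. Under any law in $\mathcal C(\theta,\varepsilon)$ with $\varepsilon\le\omega$, with probability at least $1-a$ the algorithm selects every $j$ with*

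$$|\alpha_j|\ge C\Big\{n^{-1/(\nu+1)}+\varepsilon^{1/\nu}+\sqrt{s\log(ep)/n}\Big\}.\tag{5}$$

*The constant $C$ depends only on $(\nu,R,\varrho,a,\omega)$.*

**Corollary 1** (Optimality). *Assume (C), $n^{-1/2}\le\omega<1$ and $\varepsilon\le\omega$. Take $\theta^\circ$ as in Theorem 1 and evaluate (4) at $r=|\alpha^\circ|$. Replace a zero skewness slope of $\theta^\circ$ by $c\delta_1$ if $|\lambda^\circ|\ge r/R$ almost surely, or by $c\delta_2$ if $\alpha^\circ$ is central. If $c=c(\nu,R,\varrho)$ is small enough, then every $\omega$-honest selector misses this variable with probability at least $1/2$ under some law in $\mathcal C(\theta,\varepsilon)$.*

Adding such an effect does not change the order of $\delta_1$ or $\delta_2$. So Theorem 1(i) and Corollary 1 show that all three thresholds in Theorem 2 are sharp up to constants, the second when the skewness stays away from zero as stated. They also show that (5) is sharp when $s\log(ep)=O(n^{(\nu-1)/(\nu+1)})$. In that range the threshold does not depend on $p$, not even through $\log p$.

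## 3. COMPUTATION

### 3.1 Algorithms

Both algorithms compute the pilot from the first half of the sample and count tail observations in the second half.

**Algorithm 1.** Let $\bar p=\sqrt{p+1}$ and $u_0=1/(2R)$. Let $\mathcal N$ be a finite $\varrho/(16\bar p)$-net of the unit sphere in $\mathbb R^{p+1}$.

Step 1. Compute $\hat\theta$ from (3). Put $\hat\lambda=w^\top\hat\alpha$, $\hat r=|\hat\alpha|$ and $M(u)=u^\nu\min(1,u/\hat r)$, with $M(u)=u^\nu$ if $\hat r=0$. Call a scale $u\in\{u_0,u_0/2,\ldots\}$ *admissible* if $n\omega^2M(u)\ge K$ and, in addition, either $u\ge\hat r$ or $\hat\alpha$ is nearly central.

Step 2. For each admissible $u$, each $h\in\mathcal N$ and each sign $\varsigma=\pm1$, form the cell $A=B\times I$, where

$$B=\{x:h^\top w\ge\varrho/8,\ |\hat\lambda|\le\bar pu\},\qquad I=\{y:1/u\le\varsigma y\le2/u\}.$$

The scale $u$ *passes* if all its cells satisfy

$$\sum_{i>m}\big\{1_A(X_i,Y_i)-P_{\hat\theta}(A\mid X_i)\big\}\le m\omega M(u).$$

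Step 3. Let $\hat u$ be the smallest admissible scale that passes together with all larger scales. Put $\hat u=1$ if there is none.

Step 4. Select $j$ for location if $|\hat\beta_j|>L\omega$, for scale if $|\hat\gamma_j|>L\omega$, and for skewness if $|\hat\alpha_j|>L\omega\hat u$.

**Algorithm 2.** This algorithm selects skewness variables only.

Step 1. If $\hat\alpha$ is not nearly central, select nothing. Otherwise put $b=\hat\alpha/|\hat\alpha_{-0}|$ and $\ell=b^\top w$.

Step 2. For each $u\in\{\varrho/4,\varrho/8,\ldots\}$ with $nu^{\nu+1}\ge K$, count the observations $i>m$ in

$$A_u=\{(x,y):|\ell|\le u,\ \ell y<0,\ |y|\ge L/u\}.$$

The scale passes if the count is at most $c_1mu(u/L)^\nu$.

Step 3. Let $\hat u$ be the smallest of these scales that passes together with all larger ones. Put $\hat u=\infty$ if there is none.

Step 4. Select $j$ if $|b_j|>4\hat u/\varrho$.

**Remark 1:** Given the pilot, Algorithm 2 takes $O(np+n\log n)$ operations. Its honesty does not depend on the quality of the pilot, which may be a penalized likelihood estimator or an arbitrary local maximizer. The pilot (3) is used for the power statement, and we do not claim that it can be computed in polynomial time when $p$ grows.

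### 3.2 Choosing the tuning parameters

The constants $K_0,K,L,c_1$ are fixed in the proofs. They depend on $(\nu,R,\varrho,a)$, and also on $p$ in Algorithm 1 and on $\omega$ in Algorithm 2. They do not otherwise depend on $G$, and they do not depend on $\varepsilon$, $s$ or $\theta$. We have not optimized them.

## 4. EXAMPLES

### 4.1 The uniform design

The simulations of Wu et al. (2017) use independent $U(-1,1)$ covariates and a skewness model without an intercept, which is central. This design satisfies (C) with constants free of $p$.

Indeed, each planar marginal is log-concave with covariance $I_2/3$. It is therefore bounded below on a fixed disc of radius $\varrho$ (Lovász and Vempala, 2007, Theorem 5.14). By log-concavity, the density on the disc of radius $\varrho/2$ about $x/2$ is at least a constant times the square root of its value at $x$. Hoeffding's inequality for the probability of that disc then gives the upper bound in (C).

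*Table 1. Order of the smallest honestly detectable effect for fixed $p$, $\nu=3$ and clean data*

| Effect | $\omega=n^{-1/2}$ | $\omega=n^{-1/4}$ | $\omega=\omega_0$ |
|---|---|---|---|
| Location or scale | $n^{-1/2}$ | $n^{-1/4}$ | $1$ |
| Skewness, $\lambda$ bounded away from zero | $n^{-1/2}$ | $n^{-1/4}$ | $1$ |
| Skewness, $\alpha$ central and $r\asymp1$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/4}$ |
| The only nonzero skewness coefficient | $n^{-1/2}$ | $n^{-5/12}$ | $n^{-1/3}$ |

### 4.2 Other skew distributions

For fixed $\omega$, neither of the two best known alternatives allows a polynomial rate.

In the skew-$t$ distribution of Azzalini and Capitanio (2003), the skewing factor is a Student distribution function evaluated at $\lambda z\{(\nu+1)/(\nu+z^2)\}^{1/2}$. The log density is therefore Lipschitz in $\xi\in[-R,R]^3$, uniformly in $y$. Hence $P_\theta\in\mathcal C(\theta^\circ,\omega)$ when $|\delta|\le c\omega$, and the conclusion of Theorem 1(i) holds in all three submodels.

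For the skew-normal distribution (Azzalini, 1985), the proof of Theorem 1(ii) applies with $\varphi$ in place of $t_\nu$. The factor $u^\nu$ becomes $\exp\{-1/(4u^2)\}$. Taking $u=(8\log n)^{-1/2}$ shows that skewness effects of size $c\omega/\sqrt{\log n}$ are selected with probability at most $a+o(1)$.

## 5. CONCLUSION

In the StN joint model, honest selection of small effects depends on where the skewness vanishes. For a fixed tolerance, small location and scale effects cannot be distinguished from outliers, and neither can small changes in a skewness that stays away from zero. A sign change near the centre of the design makes small skewness effects detectable at a polynomial rate, and heavier tails improve that rate.

Our thresholds are sharp in order, but we have not found their constants. We also leave open the cases of unknown $\nu$, of sign changes far from the centre of the design, and of $\omega\to0$ together with $p\to\infty$.

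## APPENDIX A: AUXILIARY LEMMAS

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. Let $\Xi=[-R,R]^3$. It contains every $\xi_\theta(x)$ with $\theta\in\Theta$.

**Lemma 1.** *There are points $y_1,\ldots,y_N$ such that $c|\xi-\xi'|\le|H(\xi)-H(\xi')|\le C|\xi-\xi'|$ on $\Xi$.*

**Proof.** The logarithmic derivative of $f_\xi$ in $y$ extends to a meromorphic function. Zeros of $\Phi(\lambda z)$ give poles with positive residue, and $\Phi$ has real part $1/2$ on the imaginary axis. So the poles with negative residue are exactly $\mu\pm i\sigma\sqrt\nu$. Thus $f_\xi$ determines $\mu$ and $\sigma$, and then $\lambda$.

The three scores are linearly independent. Let $|z|\to\infty$ with $\lambda z\ge0$. The $\tau$-score tends to $\nu/2$, and the $\mu$-score is of exact order $1/|z|$. The nonzero function $z\varphi(\lambda z)/\Phi(\lambda z)$, which is the $\lambda$-score, grows linearly if $\lambda=0$ and decays faster than any power otherwise.

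The distribution function is continuously differentiable in $\xi$. By compactness of $\Xi$ times the unit sphere, finitely many $y_l$ make the derivative of $H$ injective throughout $\Xi$. This gives the lower bound for $|\xi-\xi'|\le c_0$, for some $c_0>0$. By compactness again, finitely many further points separate all pairs with $|\xi-\xi'|\ge c_0$. The upper bound follows from smoothness. ∎

**Lemma 2.** *Assume (C). Let $|b_{-0}|=1$, $|b_0|\le\varrho/2$ and $\ell=b^\top w$. Write any $v\in\mathbb R^{p+1}$ as $v=kb+v'$ with $v'_{-0}\perp b_{-0}$, so that $|k|\le|v|$ and $|v'|\le3|v|$.*

*(a) There is a sign $\varsigma$ such that, for $0<u\le\varrho/4$, both sets $\{0<\pm\ell\le u,\ \varsigma v'^\top w\ge\varrho|v'|/4\}$ have probability at least $\varrho u/(4R)$.*

*(b) There is a sign $\varsigma$ with $G(\varsigma v^\top w\ge\varrho|v|/4)\ge\varrho^2/(16R)$.*

*(c) The density of $\ell$ is at most $C$, and $G(|\ell|\le|v'^\top w|)\le C|v'|$.*

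**Proof.** Write $\ell=b_0+U$ and $v'^\top w=v'_0+|v'_{-0}|V$, where $U$ and $V$ are projections of $X$ on orthonormal directions. Let $\varsigma$ be the sign of $v'_0$, with either choice if $v_0'=0$. The rectangle $\{0<\pm\ell\le u,\ \varrho/4\le\varsigma V\le\varrho/2\}$ lies in the disc of radius $\varrho$ and has area $\varrho u/4$. It is contained in the set in (a), which proves (a).

For (b), apply (a) with $b_0=0$, $b_{-0}\perp v_{-0}$ and $u=\varrho/4$. For (c), use $|v'^\top w|\le|v'|(1+|V|)$ and integrate the upper bound in (C). ∎

**Lemma 3.** *Assume (C), and let $K_0$ be large enough. Let $\theta\in\Theta$ and $s\ge\max(1,\|\theta\|_0)$. Under any law in $\mathcal C(\theta,\varepsilon)$, with probability at least $1-a/2$,*

$$|\hat\theta-\theta|\le C\{\varepsilon+\sqrt{s\log(ep)/n}\}.$$

*The constants depend only on $(\nu,R,\varrho,a)$.*

**Proof.** Let $q_\vartheta=|\iota(Y)-H(\xi_\vartheta(X))|^2$. The conditional mean of $\iota(Y)$ is $H(\xi_\theta(X))+O(\varepsilon)$. By Lemma 1, Lemma 2(b) and (C),

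$$E(q_\vartheta-q_\theta)\ge c_*|\vartheta-\theta|^2-C\varepsilon|\vartheta-\theta|$$

for a constant $c_*>0$.

Let $Z(\vartheta)$ be the centred sample mean of $q_\vartheta-q_\theta$. Since $|q_\vartheta-q_{\vartheta'}|\le C|\xi_\vartheta(X)-\xi_{\vartheta'}(X)|$, condition (C) shows that $Z$ has sub-Gaussian increments with norm at most $C|\vartheta-\vartheta'|/\sqrt n$.

Fix a set of $k\ge1$ coordinates containing the support of $\theta$, and consider $\vartheta\in\Theta$ supported on it. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives

$$\sup_{|\vartheta-\theta|\le t}|Z(\vartheta)|\le Ct\sqrt{(k+x)/n}$$

with probability at least $1-2e^{-x}$. Apply this with $t=2^i\sqrt{(k+x)/n}$ and with $x+i$ in place of $x$, for $i=0,1,\ldots$. With probability at least $1-4e^{-x}$, all such $\vartheta$ satisfy

$$|Z(\vartheta)|\le\tfrac12c_*|\vartheta-\theta|^2+C(k+x)/n.$$

Take $x=2k\log(3p+3)+\log(8/a)$ and a union bound over the coordinate sets. With probability at least $1-a/2$, the last term is then at most $C(\|\vartheta\|_0+s)\log(ep)/n$ for every $\vartheta\in\Theta$. Choose $K_0$ larger than this $C$ and compare (3) at $\hat\theta$ and at $\theta$. This gives

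$$\tfrac12c_*|\hat\theta-\theta|^2\le C\varepsilon|\hat\theta-\theta|+Cs\log(ep)/n,$$

and the lemma follows. ∎

**Lemma 4.** *Let $u\le u_0$ and $I=\{1/u\le\varsigma y\le2/u\}$. Let $\xi,\hat\xi\in\Xi$ satisfy $|\hat\lambda|\le\bar pu$ and $|\mu-\hat\mu|+|\tau-\hat\tau|\le d\le1$. Put $F=\int_If_\xi$ and $\hat F=\int_If_{\hat\xi}$. Then $F\le Cu^\nu$ and $\hat F\asymp u^\nu$. Moreover:*

*(a) if $|\lambda-\hat\lambda|\le du$, then $F\le(1+Cd)\hat F$;*

*(b) if $\varsigma(\lambda-\hat\lambda)\ge Du$ with $0\le D\le1$, then $F\ge(1+cD-Cd)\hat F$.*

*The constants depend only on $\nu$, $R$ and $p$.*

**Proof.** For $y\in I$, the variable $z$ has sign $\varsigma$ and $|z|\asymp1/u$. This gives the first two bounds.

While $|\lambda|\le(\bar p+1)u$, the product $\lambda z$ is bounded. The $\mu$- and $\tau$-scores are then bounded, and

$$\varsigma u\,\partial_\lambda\log f_\xi=u|z|\varphi(\lambda z)/\Phi(\lambda z)$$

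lies between two positive constants. Integrating along the segment from $\hat\xi$ to $\xi$ proves (a). For (b), first reduce $\varsigma(\lambda-\hat\lambda)$ to $Du$, which can only lower $f_\xi$ on $I$, and then integrate in the same way. ∎

**Lemma 5.** *If $0<\kappa\le1/2$ and $|\eta|,|\eta'|\le\kappa/2$, then for all real $q$,*

$$\Phi((1+\kappa)q)\le(1+C\kappa)\,\Phi((1+\eta)q+\eta').$$

**Proof.** If $q\le-1$, the argument on the left is the smaller one. If $q>-1$, the right-hand $\Phi$ is at least $\Phi(-3/2)$, and the two arguments differ by at most $2\kappa(1+|q|)$. The product $(1+|q|)\varphi$ is uniformly bounded between the two arguments, so the mean value theorem applies. ∎

## APPENDIX B: PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Put $\kappa=c'\omega$ with $c'$ small, and let

$$\theta'=(\beta^\circ,\gamma^\circ,(1+\kappa)\alpha^\circ)\in\Theta.$$

Write $f$ and $f'$ for the conditional densities at $x$ under $\theta$ and $\theta'$. The coefficient in question is zero in $\theta'$. An honest selector therefore selects it with probability at most $a$ under any law with design $G$ and conditional density at least $(1-\omega)f'$.

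(i) Let $z$ and $z'$ be the standardized responses under $\theta$ and $\theta'$. Then $\lambda^\circ z=(1+\eta)\lambda^\circ z'+\eta'$ with $|\eta|,|\eta'|\le C|\delta|\le\kappa/2$, provided $c$ is small. Also, $\log\{t_\nu(z)/\sigma\}$ is Lipschitz in $(\mu,\tau)$, uniformly in $y$. Lemma 5 gives $f'\le(1+C\kappa)f$. For small $c'$ this implies $(1-\omega)f'\le f$, so $P_\theta\in\mathcal C(\theta',\omega)$.

(ii) Now $z$ is the same under both parameters. Write $\lambda$ and $\lambda'$ for the two skewness values at $x$, and take $c$ so small that $|\delta|\le\kappa u/2$.

If $|\lambda^\circ|\ge u$, then $\lambda=(1+\eta)\lambda^\circ$ with $|\eta|\le\kappa/2$. If $|z|\le1/u$, then $\lambda z=\lambda^\circ z+\eta'$ with $|\eta'|\le\kappa/2$. In both cases Lemma 5 gives $(1-\omega/2)f'\le f$. Define

$$g_1=\{(1-\omega/2)f'-f\}_+,\qquad g_2=\{f-(1-\omega/2)f'\}_+,\qquad d=\int g_1\,dy.$$

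Then $\int g_2\,dy=\omega/2+d$, and $g_1$ vanishes unless $|\lambda^\circ|<u$ and $|z|>1/u$.

Fix $x$ with $|\lambda^\circ|<u$, so that $|\lambda-\lambda'|\le2\kappa u$. Both $\Phi$ and $\sqrt\Phi$ are Lipschitz, and $\nu>2$. Hence

$$d\le C\kappa u\int_{|z|>1/u}|z|t_\nu(z)\,dz\le C\kappa u^\nu,$$

$$\int_{|z|>1/u}(\sqrt f-\sqrt{f'})^2dy\le C\kappa^2u^\nu,\qquad\int(\sqrt f-\sqrt{f'})^2dy\le C\kappa^2.\tag{B.1}$$

The function

$$g=f+g_1-\frac{d}{\omega/2+d}\,g_2$$

is a density and is at least $(1-\omega/2)f'$. It equals $f$ at every $x$ with $|\lambda^\circ|\ge u$.

Where $g_1>0$, it lies between $f$ and $f'$. Elsewhere,

$$(\sqrt g-\sqrt f)^2\le(2d/\omega)^2g_2^2/f.$$

We have $g_2\le\omega f/2+(f-f')_+$ and $(f-f')_+^2/f\le4(\sqrt f-\sqrt{f'})^2$. So (B.1) gives $\int g_2^2/f\le C\omega^2$, and therefore

$$\int(\sqrt g-\sqrt f)^2dy\le C\omega^2u^\nu\,1\{|\lambda^\circ|<u\}.$$

Average over $x$. The total variation distance between $n$-fold products is at most the square root of $n$ times this average. This proves the first claim.

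For the second claim, choose $c'$ so small that $d\le\omega u^\nu/2\le\varepsilon/2$. Since $1-\omega\le(1-\varepsilon/2)(1-\omega/2)$,

$$\int\max\{(1-\varepsilon/2)f,\ (1-\omega)f'\}\,dy\le(1-\varepsilon/2)(1+d)\le1.$$

Add a nonnegative multiple of $f$ to make this maximum a density. The resulting law belongs to both $\mathcal C(\theta,\varepsilon)$ and $\mathcal C(\theta',\omega)$. ∎

**Proof of Corollary 1.** Apply Theorem 1(ii) with $u$ equal to a small constant times the largest of the relevant quantities

$$(\varepsilon/\omega)^{1/\nu},\qquad(n\omega^2)^{-1/\nu},\qquad r/R,\qquad\{r/(n\omega^2)\}^{1/(\nu+1)}.$$

The third is used for $\delta_1$ and the fourth for $\delta_2$. For the first, use the last claim of the theorem. For the others, bound $G(|\lambda^\circ|<u)$ by $1$, by $0$ and by $Cu/r$ respectively, the last by Lemma 2(c). In each case the selection probability is at most $a+1/4<1/2$. ∎

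**Proof of Theorem 2.** Constants may now depend on $p$. Condition on the first half of the sample, and work on the event of Lemma 3, on which

$$|\hat\theta-\theta|\le\rho:=C_0(\varepsilon+n^{-1/2})\le2C_0\omega.$$

With $L\ge2C_0$, this settles honesty for location and scale, and also part (i).

Every scale larger than an admissible scale is admissible. By Lemmas 2(c) and 4, each cell at an admissible scale satisfies

$$G(B)\le C\min(1,u/\hat r),\qquad P_\theta(A)+P_{\hat\theta}(A)\le CM(u).\tag{B.2}$$

*Step 1: a discrepant cell is noticed.* Put $v=\alpha-\hat\alpha$ and $c_2=\varrho^2/(16R)$. Suppose that a cell at an admissible scale satisfies

$$G(B)\ge c_2\min(1,u/\hat r),\qquad\varsigma v^\top w\ge L_1\omega u\ \text{ on }B.\tag{B.3}$$

Apply Lemma 4(b) with $d=C\omega$ and $D=L_1\omega$. If $L_1$ is large and $\omega_0$ is then taken small,

$$(1-\omega)P_\theta(A)-P_{\hat\theta}(A)\ge2\omega M(u).$$

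The count in $A$ is at least the count of uncontaminated observations in $A$. When only those are counted, the summands in Step 2 of the algorithm are bounded by one. They have mean at least $2\omega M(u)$ and variance at most $CM(u)$. By Bernstein's inequality, the scale passes with probability at most

$$\exp\{-cn\omega^2M(u)\}\le e^{-cK}.$$

Choose $K$ so that this is at most $a/2$.

*Step 2: honesty.* For any unit vector $v_*$, there is $h\in\mathcal N$ with $|(h-v_*)^\top w|\le\varrho/16$ for all $x$. Consequently,

$$\{v_*^\top w\ge\varrho/4\}\subset\{h^\top w\ge\varrho/8\}\subset\{v_*^\top w\ge\varrho/16\}.\tag{B.4}$$

Call an admissible $u\ge\hat r$ *refuted* if $|v|>L_2\omega u$, where $L_2=16L_1/\varrho$. At such a scale, $|\hat\lambda|\le\bar pu$ holds everywhere. Lemma 2(b) and (B.4), with $v_*=\varsigma v/|v|$, give a cell satisfying (B.3).

Next put $L_3=\max(2L_2,2C_0/u_0)$. Suppose that $\hat\alpha$ is nearly central and $|v|\le L_3\omega\hat r$. Decompose $v=k\hat\alpha+v'$ with $v'_{-0}\perp\hat\alpha_{-0}$, so that $|k|\le2L_3\omega$. In this situation, also call an admissible $u<\hat r$ refuted if

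$$|v'|>L_4\omega u,\qquad L_4=16(L_1+2L_3\bar p)/\varrho.$$

Apply Lemma 2(a) with $b=\hat\alpha/|\hat\alpha_{-0}|$ and half-width $\varrho u/(4\hat r)$, and apply (B.4) with $v_*=\varsigma v'/|v'|$. We obtain a cell with $G(B)\ge c_2u/\hat r$, on which

$$\varsigma v^\top w\ge\varrho|v'|/16-|k|\bar pu\ge L_1\omega u.$$

So (B.3) holds again.

The refuted scales are determined by $\theta$ and the first half of the sample. By Step 1, the largest of them fails with probability at least $1-a/2$. In that event, $\hat u$ exceeds every refuted scale. There are three cases.

- If $\hat u=1$, then $|v|\le2C_0\omega\hat u$.
- If $\hat r\le\hat u<1$, then $|v|\le L_2\omega\hat u$.
- If $\hat u<\min(\hat r,1)$, then $\hat\alpha$ is nearly central. Either $\hat r>u_0$, or the least grid scale that is at least $\hat r$ is admissible, unrefuted and below $2\hat r$. Both alternatives give $|v|\le L_3\omega\hat r$. Hence $\alpha=(1+k)\hat\alpha+v'$ with $|v'|\le L_4\omega\hat u$.

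Take $\omega_0\le1/(4L_3)$, so that $|k|\le1/2$, and put $L=\max(2C_0,L_2,2L_4)$. In all three cases, $\alpha_j=0$ implies $|\hat\alpha_j|\le L\omega\hat u$. This proves honesty.

*Step 3: power.* Let $\delta=\delta_1$, or let $\delta=\delta_2$ with $\alpha$ central. Put $u_*=L_5\delta/\omega$ with $L_5$ large. Since $\nu>2$,

$$\rho\le2C_0\omega\Delta^{1/\nu}\le2C_0\omega u_*/L_5,\qquad\varepsilon\le\omega u_*^\nu/L_5^\nu.\tag{B.5}$$

It suffices to show that $\hat u\le Cu_*$ with conditional probability at least $1-a/2$. This is trivial if $u_*>u_0$, so assume otherwise and let $u\ge u_*$ be a grid scale.

If $u\ge\hat r$, then $n\omega^2M(u)\ge L_5^\nu$. This case always applies when $\delta=\delta_1$, because $\hat r\le r+\rho\le u_*$.

If $u<\hat r$, then $\delta=\delta_2$, and (B.5) gives $\rho\le C\hat r/L_5$. Hence $\hat\alpha$ is nearly central, $\hat r\le2r$ and $n\omega^2M(u)\ge L_5^{\nu+1}/2$. So $u$ is admissible in both cases.

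Apply Lemma 4(a) with $d=C\omega/L_5$. Together with (B.2) and (B.5), it shows that the actual law $P$ satisfies

$$P(A)-P_{\hat\theta}(A)\le P_\theta(A)-P_{\hat\theta}(A)+\varepsilon G(B)\le C\omega M(u)/L_5\le\omega M(u)/2.$$

By Bernstein's inequality, the scale fails with probability at most $2|\mathcal N|\exp\{-cn\omega^2M(u)\}$. Since $M(2u)\ge4M(u)$, these probabilities sum over $u\ge u_*$ to at most $a/2$ when $L_5$ is large. Outside this event, $\hat u\le2u_*$. Every $j$ with $|\alpha_j|>L\omega\hat u+\rho$ is selected, and this bound is at most $C\delta$. ∎

**Proof of Theorem 3.** Condition on the first half of the sample. We take $L\ge2R$.

(i) We may assume that $\hat\alpha$ is nearly central. Decompose $\alpha=kb+v'$ as in Lemma 2. Call a scale $u$ *refuted* if $k\le0$ or $|v'|>4ku/\varrho$.

For a refuted $u$, Lemma 2(a) gives a set of probability at least $\varrho u/(4R)$ on which

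$$0<-\varsigma\ell\le u,\qquad\varsigma v'^\top w\ge\varrho|v'|/4\ge\max(k,0)\,u.$$

On this set,

$$\varsigma\lambda=-k|\ell|+\varsigma v'^\top w\ge0.$$

If $\varsigma Y\ge L/u$, then $z$ has sign $\varsigma$, so $\Phi(\lambda z)\ge1/2$. The clean conditional probability of $\{\varsigma Y\ge L/u\}$ is therefore at least $c(u/L)^\nu$, where $c$ depends only on $\nu$ and $R$. All these observations lie in $A_u$.

Under any contamination of level $\omega$, it follows that

$$P(A_u)\ge2c_1u(u/L)^\nu,$$

where $c_1=c(1-\omega)\varrho/(8R)$ does not depend on $L$. By Chernoff's bound, a refuted scale passes with probability at most $\exp(-c_1KL^{-\nu}/8)$. Once $L$ has been fixed in (ii), choose $K$ so that this is at most $a$.

Apply the bound to the largest refuted scale. With probability at least $1-a$, either $\hat u=\infty$, or $k>0$ and $|v'|\le4k\hat u/\varrho$. In the second case, $\alpha_j=0$ implies

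$$|b_j|=|v'_j|/k\le4\hat u/\varrho.$$

Hence no inactive variable is selected.

(ii) Work on the event $|\hat\alpha-\alpha|\le\rho$ of Lemma 3, where $\rho=C\{\varepsilon+\sqrt{s\log(ep)/n}\}$. Put

$$u_*=C'\{\rho+\varepsilon^{1/\nu}+n^{-1/(\nu+1)}\}$$

with $C'$ large. If $u_*>\varrho/4$, the claim is vacuous for a large constant in (5), because $|\alpha_j|\le R$.

Otherwise $\rho$ is small. Then $\hat\alpha$ is nearly central, and $\alpha=kb+v'$ with $k\ge1/(4R)$ and $|v'|\le3\rho$. The event $\ell\lambda\le0$ implies $|\ell|\le4R|v'^\top w|$. By Lemma 2(c), it has probability at most $C\rho$. On this event, the clean conditional probability of $A_u$ is at most $C(u/L)^\nu$.

Where $\ell\lambda>0$, an observation in $A_u$ has $\lambda z<0$ and $|z|\ge cL/u$. Its clean conditional probability is at most $C(u/L)^\nu\Phi(-cL|\lambda|/u)$. Since $|\alpha_{-0}|\ge1/R$, the variable $\lambda$ has a bounded density, and so

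$$E\,\Phi(-cL|\lambda|/u)\le Cu/L.$$

Outliers contribute at most $\varepsilon G(|\ell|\le u)\le C\varepsilon u$. Altogether,

$$P(A_u)\le C(u/L)^\nu(\rho+u/L)+C\varepsilon u,$$

with $C$ independent of $L$.

Fix $L$ so that $C/L\le c_1/6$. Then fix $K$ as in (i), and finally take $C'$ large. Every grid scale $u\ge u_*$ now has $nu^{\nu+1}\ge K$ and

$$P(A_u)\le\tfrac12c_1u(u/L)^\nu.$$

By Chernoff's bound, such a scale fails with probability at most $\exp(-cnu^{\nu+1}L^{-\nu})$. These probabilities sum to at most $a/2$, and outside this event $\hat u\le2u_*$.

Finally, $|b_j|\ge(|\alpha_j|-\rho)/R$. So every $j$ with $|\alpha_j|>\rho+8Ru_*/\varrho$ is selected, which gives (5). ∎

## REFERENCES

[1] Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics* **12**, 171–178.

[2] Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. *Journal of the Royal Statistical Society, Series B* **65**, 367–389.

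[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* **3**, 203–268.

[4] Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* **32**, 189–218.

[5] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics* **46**, 1932–1960.

[6] Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *Proceedings of the 33rd Conference on Learning Theory*.

[7] Gómez, H. W., Venegas, O. and Bolfarine, H. (2007). Skew-symmetric distributions generated by the distribution function of the normal distribution. *Environmetrics* **18**, 395–407.

[8] Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics* **35**, 73–101.

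[9] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

[10] Li, H., Wu, L. and Ma, T. (2017). Variable selection in joint location, scale and skewness models of the skew-normal distribution. *Journal of Systems Science and Complexity* **30**, 694–709.

[11] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* **30**, 307–358.

[12] Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

[13] O'Neill, M. and Burke, K. (2022). Robust distributional regression with automatic variable selection. arXiv:2212.07317.

[14] Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *The Annals of Statistics* **34**, 229–253.

[15] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

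[16] Wang, S., Zimmerman, D. L. and Breheny, P. (2020). Sparsity-regularized skewness estimation for the multivariate skew normal and multivariate skew $t$ distributions. *Journal of Multivariate Analysis* **179**, 104639.

[17] Wu, L., Tian, G.-L., Zhang, Y.-Q. and Ma, T. (2017). Variable selection in joint location, scale and skewness models with a skew-t-normal distribution. *Statistics and Its Interface* **10**, 217–227.

[18] Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. Preprint.
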